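# Restricted Eigenvalues Under Repeated Gaussian Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The restricted eigenvalue (RE) condition underlies the standard error bounds for the Lasso. It is known to pass from a Gaussian population to its sample covariance, and from there to a parametric bootstrap replicate. We ask what remains of it after $t$ rounds of resampling. For $n$ samples per round, sparsity $k$ and dimension $p\gg k$, we determine the worst-case restricted eigenvalue through an explicit variational formula, with errors that are uniform in $n$ and $t$. For the identity covariance and the basis pursuit cone, it is within a factor of five of $(1-N/n)_+^{t+1}/(1+tN/n)$, where $N=(2e+o(1))k\log(p/k)$. Thus the condition lasts for order $n/(k\log(p/k))$ rounds. It then decays exponentially, at a rate set by the strong Donoho–Tanner threshold, although the nullspace never changes after the first round. We also show that no covariance with bounded diagonal avoids decay on this time scale.

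**Keywords:** restricted eigenvalue, parametric bootstrap, model collapse, products of random matrices, Gaussian comparison inequality

## 1. Introduction

Statistical procedures are often run on data simulated from a fitted model. The parametric bootstrap does this once, the iterated bootstrap does it several times, and a generative model retrained on its own output does it indefinitely. For a Gaussian model, this loop eventually drives the covariance to zero (Bertrand et al., 2023; Shumailov et al., 2024). When the dimension $p$ exceeds the sample size $n$, the covariance is already singular after one round. It can nevertheless be a good design for sparse regression, and its quality is usually measured by its restricted eigenvalue (Bickel et al., 2009).

Raskutti, Wainwright and Yu (2010) proved that a Gaussian sample covariance inherits the RE condition from the population once $n=\Omega(k\log p)$. Their theorem allows singular populations, and in their Example 3 they apply it to its own output, showing that a resampled covariance inherits the condition too. This suggests a question: *how many rounds of resampling does the condition survive, and by what law is it lost?* Each application of their result multiplies the required sample size by 64, so iterating it certifies only logarithmically many rounds.

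This paper answers the question for every number of rounds. We prove a lower bound for every population covariance, and show that it is asymptotically attained for each choice of the population RE constant and maximal variance. The proof has two parts. One is an exact formula for the restricted eigenvalue of a Gaussian design with an arbitrary row covariance. The other is a spectral estimate for products of Gaussian matrices that holds uniformly in their size and number.

Section 2 introduces the resampling chain and the variational formula. Section 3 gives the results, compares them with earlier work, and works out three examples. The proofs are in Section 4.

## 2. Background

### 2.1 Restricted Eigenvalues

Fix $k\le p$ and $\alpha\ge1$, and let $\mathcal C(S;\alpha)=\{v\in\mathbb R^p:\|v_{S^c}\|_1\le\alpha\|v_S\|_1\}$. For a positive semidefinite matrix $A$, set

$$\mathrm{RE}(A)=\min\{v^TAv:\ \|v\|_2=1,\ v\in\mathcal C(S;\alpha)\text{ for some }|S|=k\}.$$

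The RE condition of order $k$ with parameters $(\alpha,\gamma)$ states that $\mathrm{RE}(A)\ge\gamma^2$. For $\alpha=1$, positivity of $\mathrm{RE}(A)$ is the restricted nullspace property.

Throughout, $g$ denotes a standard Gaussian vector, $\Phi$ the standard normal distribution function, and $w(K)=\mathbb E\max_{v\in K}\langle g,v\rangle$ the Gaussian width.

### 2.2 The Resampling Chain

Let $\Sigma_0=\Sigma$. Given $\Sigma_{t-1}$, draw $X_t\in\mathbb R^{n\times p}$ with i.i.d. $N(0,\Sigma_{t-1})$ rows, and put $\Sigma_t=X_t^TX_t/n$.

We may take $X_1=W\Sigma^{1/2}$ and $X_t=G_tX_{t-1}/\sqrt n$, where $W\in\mathbb R^{n\times p}$ and $G_2,G_3,\ldots\in\mathbb R^{n\times n}$ are independent standard Gaussian matrices. Then

$$\Sigma_t=X_1^TB_tX_1,\qquad B_t=\frac{M_t^TM_t}{n},\qquad M_t=\frac{G_t\cdots G_2}{n^{(t-1)/2}},\tag{1}$$

where $M_1=I$ and $B_t$ is independent of $X_1$. Since $M_t$ is almost surely invertible, all $\Sigma_t$ with $t\ge1$ have the same nullspace.

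### 2.3 A Variational Formula

For a nondecreasing function $m:(0,\infty)\to[0,\infty)$ and $d,h>0$, define

$$F[m](d,h)=\sup_{0<x<y}\ \frac1{y-x}\left\{\int_x^y\frac{m(s)}s\,ds-2h-d\Big(\frac yx-1\Big)\right\}.\tag{2}$$

This quantity is convex and nonincreasing in $(d,h)$. Taking $y=2x\to\infty$ shows that it is nonnegative. We use two choices of $m$.

- For a positive semidefinite matrix $B$, let $m_B(s)=\operatorname{tr}[sB(I+sB)^{-1}]$ and $F_B=F[m_B]$. The integral in (2) is then $\log\det(I+yB)-\log\det(I+xB)$.
- Let $m_t(s)$ be the unique solution in $(0,n)$ of $m=s(1-m/n)^t$, and let $F_t=F[m_t]$.

## 3. Main Results and Their Consequences

### 3.1 Statement of Main Results

Given $0<\gamma\le\rho$, put

$$a=\frac{\alpha\rho}{\gamma},\qquad h=k\log(p/k),\qquad d=2a^2h.\tag{3}$$

To first order, $h$ is the logarithm of the number of supports, and $d$ bounds the squared width associated with one support. Let $\Sigma^\star=\operatorname{diag}(\gamma^2I_{\lceil p/2\rceil},\rho^2I_{\lfloor p/2\rfloor})$. This matrix has restricted eigenvalue $\gamma^2$ and maximal variance $\rho^2$. It is the identity when $\gamma=\rho=1$.

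**Theorem 1** *For each $\epsilon\in(0,1/2)$ there are $c,C>0$, depending only on $(\epsilon,a)$, such that for $p\ge Ck$ and all $n,t\ge1$, each of the following holds with probability at least $1-e^{-ch}$.*

*(a) If $\mathrm{RE}(\Sigma)\ge\gamma^2$ and $\max_j\Sigma_{jj}\le\rho^2$, then*
$$\mathrm{RE}(\Sigma_t)\ge(1-\epsilon)\,\gamma^2F_t\big((1+\epsilon)d,(1+\epsilon)h\big).$$

*(b) If $\Sigma=\Sigma^\star$, then*
$$\mathrm{RE}(\Sigma_t)\le(1+\epsilon)\,\gamma^2F_t\big((1-\epsilon)d,(1-\epsilon)h\big).$$

No relation among $n$, $t$ and $h$ is assumed. To make the formula explicit, let $r\in(1,e]$ solve $r\log r-r+1=1/a^2$, and define

$$N=rd=2ra^2k\log(p/k),\qquad \Psi_t(N)=\frac{(1-N/n)_+^{\,t+1}}{1+tN/n}.$$

When $a=1$ we have $r=e$ and $N=2ek\log(p/k)$.

**Corollary 1 (Decay law)** *The conclusions of Theorem 1 imply, respectively,*

$$\mathrm{RE}(\Sigma_t)\ge\frac{1-\epsilon}{e(e-1)}\,\gamma^2\,\Psi_t\big((1+\epsilon)N\big)\qquad\text{and}\qquad \mathrm{RE}(\Sigma_t)\le(1+\epsilon)\,\gamma^2\,\Psi_t\big((1-\epsilon)N\big).$$

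**Proof** Let
$$\Lambda=\sup_{s>0}\frac{m_t(s)-N}{s}=\sup_{0<m<n}\Big(1-\frac Nm\Big)\Big(1-\frac mn\Big)^t.$$
Since $d(r\log r-r+1)=2h$, we have $N\log u\le2h+d(u-1)$ for all $u\ge1$, with equality at $u=r$. Apply the inequality in (2) with $u=y/x$ for an upper bound. For a lower bound, take $y=rx$ and use the monotonicity of $m_t$. This gives

$$\frac{\log r}{r-1}\,\Lambda\le F_t(d,h)\le\Lambda,\tag{4}$$

and the prefactor is at least $1/(e-1)$.

If $N\ge n$, then $\Lambda=0$. Otherwise, the substitution $m=N+(n-N)u$ gives
$$\Lambda=\Big(1-\frac Nn\Big)^t\max_{0\le u\le1}\chi(u)(1-u)^t,\qquad\chi(u)=\frac{(n-N)u}{N+(n-N)u}.$$
Let $u_0=1/(t+1)$. The maximum is at least $\chi(u_0)/e$. It is at most $\chi(u_0)$, because $\chi(u)\le\chi(u_0)\max\{1,u/u_0\}$ and $(t+1)u(1-u)^t\le1$. Hence $\Psi_t(N)/e\le\Lambda\le\Psi_t(N)$. Finally, multiplying $d$ and $h$ by a common factor multiplies $N$ by that factor. ■

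Our second result shows that a favorable correlation structure cannot change the time scale.

**Theorem 2** *There are universal constants $c,C>0$ such that for $k\ge2$, $p\ge Ck$, all $n,t\ge1$, and every $\Sigma$ with $\max_j\Sigma_{jj}\le\rho^2$,*
$$\mathrm{RE}(\Sigma_t)\le C\rho^2\,(1-ch/n)_+^{\,t}$$
*with probability at least $1-e^{-ch}$.*

**Remarks:**

(a) Fix $a$, and suppose that $k\ge 2$ and $n\ge2N$. For every population in Theorem 1(a), the ratio $\mathrm{RE}(\Sigma_t)/\gamma^2$ is bounded below when $t=O(n/h)$ and tends to zero when $t\gg n/h$, with high probability. So a sample size of order $t\,k\log(p/k)$ is necessary and sufficient to sustain $t$ rounds.

(b) The proof also gives a version of Gordon's theorem for products. Let $\Sigma=I$, and let $T$ be a compact subset of the unit sphere with $w(T)^2\le d$, where now $d\ge C(\epsilon)$ is arbitrary. With probability at least $1-e^{-c(\epsilon)d}$,
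$$\min_{v\in T}v^T\Sigma_tv\ge(1-\epsilon)\sup_{0<m<n}\Big(1-\frac{(1+\epsilon)d}{m}\Big)\Big(1-\frac mn\Big)^t.$$
This follows from Lemma 2, (4) and (6), on taking $h$ to be a small multiple of $d$, so that $r$ is close to one.

(c) Proposition 1 below applies to $X=R^{1/2}W\Sigma^{1/2}$ for any row covariance $R$, by taking $B=R/n$. Raskutti et al. (2010) list dependent rows as a direction for further work. The proposition gives the exact worst-case answer for this separable model.

### 3.2 Comparison to Related Work

The one-round theorem of Raskutti et al. has been extended to sub-Gaussian and heavy-tailed rows (Rudelson and Zhou, 2013; Oliveira, 2016). These results give sufficient conditions up to constants. For products, the composition lemma of Ahle et al. (2020) shows that Johnson–Lindenstrauss distortions accumulate like $\sqrt t$. This points to the time scale $n/h$, but applies only while the distortion is small. Analyses of Gaussian model collapse such as Bertrand et al. (2023) and Suresh et al. (2024) bound the overall size of the covariance. We are not aware of earlier work on its restricted eigenvalues.

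The constant $2e$ appears in the strong threshold of Donoho and Tanner (2009), which is a sufficient sample size for the restricted nullspace property. Applying Gordon's theorem directly to the union of the cones gives the larger constant 8 (Foucart and Rauhut, 2013, Chapter 9). We therefore treat one support at a time, in the large deviation regime. The exponential-moment comparison that we use for this is due to Stojnic (2013). The use of Ehrhard's inequality for lower tails of convex functions follows Paouris and Valettas (2018).

For fixed $k$ and one round, Dong et al. (2026) determine the extreme eigenvalues of principal submatrices of Wishart matrices. Their entropy equation reappears in Example 1. Our upper bound uses a block second moment argument of the kind developed for sparse regression codes (Venkataramanan et al., 2014). It also uses the fact that a Gaussian polytope contains a large ball (Gluskin, 1989). The proof of Theorem 2 adapts the packing argument of Linial and Novik (2006).

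For fixed $t$ and $n\to\infty$, the equation defining $m_t$ is the known spectral law of a Gaussian product (Müller, 2002). For fixed $n$ and $t\to\infty$, Newman (1986) computed the Lyapunov exponents from the determinant factorization that we also use. Hanin and Paouris (2021) and Hanin and Jiang (2025) give global laws when both parameters grow. The main theorem of the latter counts singular values up to an error of order at least $n/\sqrt t$. On our critical time scale, the relevant count is itself of order $n/t$. Lemma 1 controls a smoothed count to small relative error whenever it exceeds a large constant.

### 3.3 Some Illustrative Examples

In these examples $\Sigma=\Sigma^\star$, the parameter $a$ is fixed, and $k/p\to0$.

**Example 1 (A single round)** Here $B_1=I/n$. By symmetry and convexity in Lemma 3 below,
$$F_1(d,h)=\big(\sigma-\sqrt{d/n}\big)_+^2,\qquad\text{where }\sigma\in(0,1)\text{ solves }\ \sigma^2-1-\log\sigma^2=\frac{2h}n.$$
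This is positive exactly when $n>N$. Thus $N$ is the sharp worst-case sample size for inheriting a positive restricted eigenvalue. By Corollary 1, the same number governs the decay in all later rounds.

**Example 2 (The critical time scale)** Suppose that $t\to\infty$ and $th/n\to\theta\in(0,\infty)$. Then, in probability,

$$\frac{\mathrm{RE}(\Sigma_t)}{\gamma^2}\longrightarrow\sup_{0<\mu<\nu}\left\{\frac{\nu-\mu+\frac\theta2(\nu^2-\mu^2)-2}{\nu e^{\theta\nu}-\mu e^{\theta\mu}}-\frac{2a^2}{\mu e^{\theta\mu}}\right\}.$$

To see this, rescale $x$ and $y$ by $h$ in (2). The functions $m_t(hs)/(hs)$ converge to $m(s)/s$, where $m(s)e^{\theta m(s)}=s$. They decrease from one to zero, as does their continuous limit, so the convergence is uniform. The functional (2) is 1-Lipschitz in the supremum norm of $m(s)/s$, and it is continuous in $(d,h)$. The limit is therefore $F[m](2a^2,1)$, which is the displayed expression.

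**Example 3 (Separation from sparse eigenvalues)** Let $\Sigma=I$ and $\alpha=1$. Suppose that $h/n\to0$ and $\theta=th/n\to\infty$. Corollary 1 gives
$$\mathrm{RE}(\Sigma_t)=\exp\{-(2e+o(1))\,\theta\}.$$

Sparse eigenvalues decay much more slowly. For $|S|=k$ and a unit vector $u\in\mathbb R^k$, the variable $u^T[(\Sigma_t)_{SS}]^{-1}u$ is a product of $t$ independent copies of $n/\chi^2_{n-k+1}$ (Muirhead, 1982, Theorem 3.2.12). For an integer $s$ with $k+2s\le n/2$, its $s$-th moment is at most $\exp\{2ts(k+2s)/n\}$. Take $s=\lceil\sqrt{hn/t}\rceil$, and use a $1/4$-net for each support. There are at most $e^{2h}$ net points in all. By Markov's inequality, with probability at least $1-e^{-h}$,
$$\min_{|S|=k}\lambda_{\min}\big((\Sigma_t)_{SS}\big)\ge\tfrac12\exp\Big\{-7\sqrt\theta-\frac{6\theta}{\log(p/k)}\Big\}=e^{-o(\theta)}.$$

So the restricted eigenvalue falls below every fixed power of the smallest $k$-sparse eigenvalue. Meanwhile, basis pursuit still recovers every $k$-sparse vector from noiseless data.

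## 4. Proofs of Theorems 1 and 2

### 4.1 Proof Outline

By (1), we can condition on $B_t$. The conditional problem is solved by the following result.

**Proposition 1** *Let $B$ be any deterministic positive semidefinite $n\times n$ matrix. Theorem 1 holds with $\Sigma_t$ replaced by $X_1^TBX_1$ and $F_t$ replaced by $F_B$. The constants do not depend on $B$.*

The proof of Theorem 1 has three steps.

1. We compare $F_{B_t}$ with $F_t$ (Section 4.2).
2. We prove part (a) of the proposition, using a tail bound strong enough for a union over all supports (Section 4.3).
3. We prove part (b) by constructing a nearly optimal vector, which has a sparse component and a diffuse component (Section 4.4).

Theorem 2 is proved in Section 4.5. The standard Gaussian inequalities (G1)–(G4) are stated in Appendix B.

Whenever $B\neq0$ is fixed, we rotate $W$ and discard rows of weight zero. Thus we may assume that $B=\operatorname{diag}(b_1,\ldots,b_n)$ with $b_1\ge\cdots\ge b_n>0$. We set $b_j=0$ for $j>n$.

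### 4.2 The Spectrum of the Product

**Lemma 1** *For each $\epsilon\in(0,1)$ there are $c,C>0$ such that for all $n,t\ge1$ and $D\ge C$, with probability at least $1-e^{-cD}$,*
$$|m_{B_t}(x)-m_t(x)|\le\epsilon\,(m_t(x)+D)\qquad\text{for all }x>0.$$

**Proof** Write $\det(I+xB_t)=\sum_{j=0}^nE_jx^j$, and put $\tau=t/n$. We estimate the coefficients and then locate the largest term of this sum. Below, $C_0$ denotes a universal constant that may change from line to line.

We have $E_j=n^{-j}\sum_{|I|=j}\det(M_I^TM_I)$, where $M_I$ consists of the columns of $M_t$ indexed by $I$. By successive QR decompositions, each determinant is distributed as a product of $t-1$ independent copies of $\prod_{i=0}^{j-1}(\chi^2_{n-i}/n)$, with independent factors. Hence
$$\bar E_j:=\mathbb EE_j=\frac1{j!}\prod_{i=0}^{j-1}\Big(1-\frac in\Big)^t.$$
For every integer $\nu\ge1$,
$$\mathbb E(\chi^2_\nu/\nu)^{-1/4}=(\nu/2)^{1/4}\,\frac{\Gamma(\nu/2-1/4)}{\Gamma(\nu/2)}\le e^{C_0/\nu}.$$
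Apply Jensen's inequality to the average over $I$, and use $n/(n-i)\le j/(j-i)$ for $i<j\le n$. This yields
$$\mathbb E(E_j/\bar E_j)^{-1/4}\le\exp\Big\{C_0t\sum_{i<j}\frac1{n-i}\Big\}\le\exp\{C_0\tau j\log(j+2)\}.$$
Let $\delta=\epsilon^2/1000$. By Markov's inequality, outside an event of probability at most $(2/\delta)e^{-\delta D}$, all $0\le j\le n$ satisfy

$$-4\delta(j+D)-C_0\tau j\log(j+2)\le\log(E_j/\bar E_j)\le\delta(j+D).\tag{5}$$

Assume (5) and fix $x>0$. The sequence $\phi(l)=\log(x^l\bar E_l)$ has increments
$$\phi(l+1)-\phi(l)=\log\frac{x(1-l/n)^t}{l+1}.$$
They are positive when $l+1\le m_t(x)$ and negative when $l\ge m_t(x)$. So a maximizer $i$ of $\phi$ satisfies $|i-m_t(x)|\le1$. Moreover, the second difference of $\phi$ at $l$ is at most $-\tau-1/(l+1)$.

Now let $j$ maximize $x^jE_j$. The numbers $x^lE_l/\det(I+xB_t)$ form the distribution of a sum of independent Bernoulli variables. Their success probabilities are $xb/(1+xb)$, where $b$ ranges over the eigenvalues of $B_t$, so the mean of the sum is $m_{B_t}(x)$. Every mode of such a sum lies within one of its mean (Darroch, 1964). Thus $|j-m_{B_t}(x)|\le1$.

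Put $q=|i-j|$ and $R=\max\{i,j,D\}$. The bound on second differences, the inequality $x^jE_j\ge x^iE_i$, and (5) give
$$\binom q2\Big(\tau+\frac1R\Big)\le\phi(i)-\phi(j)\le\log\frac{E_j}{\bar E_j}-\log\frac{E_i}{\bar E_i}\le10\delta R+C_0\tau R\log(R+2).$$
Consequently $\binom q2\le10\delta R^2+C_0R\log(R+2)$, whatever the value of $\tau$. For large $D$ this forces $q\le\epsilon R/4$. Since $R\le m_t(x)+D+1+q$, we obtain $q+2\le\epsilon(m_t(x)+D)$, which proves the claim. ■

Take $D=d$, substitute the lemma into (2), and use $\log(y/x)\le y/x-1$. With $\kappa=(1+\epsilon)/(1-\epsilon)$, we find that for any $d\ge C$ and $h>0$,

$$\kappa^{-1}F_t(\kappa d,\kappa h)\le F_{B_t}(d,h)\le\kappa F_t(d/\kappa,h/\kappa)\tag{6}$$

with probability at least $1-e^{-cd}$. Theorem 1 therefore follows from Proposition 1, after adjusting $\epsilon$.

### 4.3 The Lower Bound

**Lemma 2** *Let $d>0$ and $h\ge1$ be arbitrary, and let $T$ be a compact subset of the unit sphere with $w(T)\le\sqrt d$. For a universal constant $C$,*
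$$\mathbb P\Big[\min_{v\in T}v^TW^TBWv<F_B(d,h)\Big]\le C\sqrt h\,e^{-h}.$$

**Proof** We may assume that $F_B(d,h)>0$. Fix $0<\ell<F_B(d,h)$, and let $\mathcal E=\{\zeta:\zeta^TB\zeta\le\ell\}$. Define
$$\psi(\zeta)=\max_{\|u\|_2=1}\Big\{\langle u,\zeta\rangle-\max_{\zeta'\in\mathcal E}\langle u,\zeta'\rangle\Big\}.$$
This convex function is nonpositive on $\mathcal E$, and it equals the distance to $\mathcal E$ elsewhere. We must bound $\mathbb P[\Delta\le0]$, where $\Delta=\min_{v\in T}\psi(Wv)$.

By (G2), $\Delta+\xi$ stochastically dominates $\psi(g)-\max_{v\in T}\langle g',v\rangle$. Here the scalar $\xi$ and the vectors $g,g'$ are standard Gaussian, independent of each other and of $W$. For $\theta>0$, inequality (G1) then gives
$$e^{\theta^2/2}\,\mathbb Ee^{-\theta\Delta}\le e^{\theta\sqrt d+\theta^2/2}\,\mathbb Ee^{-\theta\psi(g)}.$$
The quadratic terms cancel, leaving

$$\mathbb P[\Delta\le0]\le\mathbb Ee^{-\theta(\psi(g)-\sqrt d)}.\tag{7}$$

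Next we bound $\mathbb P[\psi(g)\le\sqrt d]$. Choose $x<y$ for which the expression in (2) exceeds $\ell$. If $\psi(g)\le\sqrt d$, then $g=\zeta+\zeta'$ with $\zeta\in\mathcal E$ and $\|\zeta'\|_2^2\le d$. By the Cauchy–Schwarz inequality in each coordinate,
$$\sum_j\frac{b_jg_j^2}{1+xb_j}\le\sum_j\Big(b_j\zeta_j^2+\frac{\zeta_j'^2}x\Big)\le\ell+\frac dx.$$
A Chernoff bound with parameter $(y-x)/2$ now gives
$$\mathbb P[\psi(g)\le\sqrt d]\le e^{(y-x)(\ell+d/x)/2}\prod_j\Big(\frac{1+xb_j}{1+yb_j}\Big)^{1/2}\le e^{-h}.$$

Write the probability on the left as $\Phi(-z)$, where $0<z<\infty$. By (G4), the function $s\mapsto\Phi^{-1}(\mathbb P[\psi(g)\le s])$ is concave. It is finite near $\sqrt d$ and tends to infinity, so it has a supporting line at $\sqrt d$ with some slope $\beta>0$. Equivalently, $\beta(\psi(g)-\sqrt d)$ stochastically dominates $N(z,1)$. Taking $\theta=\beta z$ in (7) gives $\mathbb P[\Delta\le0]\le e^{-z^2/2}$.

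If $z\ge\sqrt{2h}$, this is at most $e^{-h}$. Otherwise, $e^{-z^2/2}\le C(1+z)\Phi(-z)\le C'\sqrt h\,e^{-h}$. Letting $\ell\uparrow F_B(d,h)$ finishes the proof. ■

We also need a standard width estimate. Let $\zeta\in\mathbb R^p$ be centered Gaussian with coordinate variances at most $\rho^2$. Then

$$\mathbb E\max_{\|v\|_1\le R_1,\ \|v\|_2\le R_2}\langle\zeta,v\rangle\le\rho\Big(R_1\sqrt{2\log(p/k)}+R_2\sqrt k\Big).\tag{8}$$

Indeed, $\langle\zeta,v\rangle\le\lambda\|v\|_1+\|v\|_2\{\sum_j(|\zeta_j|-\lambda)_+^2\}^{1/2}$. For $\lambda=\rho\sqrt{2\log(p/k)}$, each term of the sum has mean at most $\rho^2k/p$.

**Proof of Proposition 1(a)** Let $d,h$ be as in (3). For $|S|=k$, set
$$T_S=\{\Sigma^{1/2}v:\ v\in\mathcal C(S;\alpha),\ v^T\Sigma v=1\}.$$
The vectors $v$ in this definition satisfy $\|v\|_2\le1/\gamma$ and $\|v_{S^c}\|_1\le\alpha\sqrt k/\gamma$.

Let $P$ project onto the span of the columns of $\Sigma^{1/2}$ indexed by $S$. The vector $\zeta=\Sigma^{1/2}(I-P)g$ vanishes on $S$ and has coordinate variances at most $\rho^2$. Since $\langle g,\Sigma^{1/2}v\rangle\le\|Pg\|_2+\langle\zeta,v_{S^c}\rangle$, inequality (8) gives
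$$w(T_S)\le\sqrt d+2\sqrt k\,\rho/\gamma\le\sqrt{(1+\epsilon)d}$$
for large $p/k$.

Apply Lemma 2 with parameters $((1+\epsilon)d,(1+\epsilon)h)$ to each of the at most $e^{h+k}$ supports. The total failure probability is at most $C\sqrt h\,e^{k-\epsilon h}\le e^{-\epsilon h/2}$. The claim follows because $v^T\Sigma v\ge\gamma^2\|v\|_2^2$ on each cone. ■

### 4.4 The Matching Upper Bound

The construction is guided by the convex program dual to (2).

**Lemma 3** *For any $d,h>0$,*
$$F_B(d,h)=\min\Big\{\sum_jb_j(\sigma_j-z_j)^2:\ \sum_jz_j^2\le d,\ \ \sum_j(\sigma_j^2-1-\log\sigma_j^2)\le2h\Big\},$$
*where $\sigma\in(0,\infty)^n$ and $z\in\mathbb R^n$. Some minimizer satisfies $0\le z_j\le\sigma_j\le1$. Moreover, for every integer $J\ge16(d+h)$,*

$$\sum_{j>J}b_j\le4F_B(d,h)\qquad\text{and}\qquad Jb_{2J}\le4F_B(d,h).\tag{9}$$

**Proof** The program is convex and strictly feasible, and its feasible set is compact. Hence strong duality holds. By concavity of the dual function, it suffices to consider positive multipliers, which we write as $1/x$ and $1/(y-x)$.

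Minimizing $b_j(\sigma_j-z_j)^2+z_j^2/x$ over $z_j$ gives $b_j\sigma_j^2/(1+xb_j)$. Adding $(\sigma_j^2-1-\log\sigma_j^2)/(y-x)$ and minimizing over $\sigma_j$ gives
$$\frac1{y-x}\log\frac{1+yb_j}{1+xb_j}.$$
So the dual problem is (2). Projecting $z_j$ onto $[0,\sigma_j]$, and then truncating both variables at one, preserves feasibility and does not increase the objective.

At a feasible point, at most $16d$ indices have $z_j>1/4$, and at most $16h$ have $\sigma_j<3/4$. Every other index contributes at least $b_j/4$. This proves the first inequality in (9), and the second follows by monotonicity of the $b_j$. ■

The two constraints correspond to the two components of our vector. Choosing the support shrinks the standard deviation of coordinate $j$ from one to $\sigma_j$. The entries off the support then cancel a further amount $z_j$. The next lemma, proved in Appendix A, carries out the first step.

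**Lemma 4** *Fix $k$ disjoint blocks of $q$ coordinates. Let $V$ be the set of vectors having one entry $1/\sqrt k$ in each block and zeros elsewhere. Let $Q=N(0,\operatorname{diag}(\sigma_j^2))$ with $0<\sigma_j\le1$, and suppose that*
$$H:=\tfrac12\sum_j(\sigma_j^2-1-\log\sigma_j^2)\le k\log q.$$
*If $Q(A)\ge3/4$, then $\mathbb P[WV\cap A\ne\emptyset]\ge2^{-k-2}e^{-12\sqrt H}$.*

**Proof of Proposition 1(b)** Rescale so that $\gamma=1$. Split $W=[W',W'']$ according to the two blocks of $\Sigma^\star$. Put
$$F=F_B\big((1-\epsilon)d,(1-\epsilon)h\big),\qquad\mathcal E=\{\zeta:\zeta^TB\zeta\le(1+\epsilon)F\},$$
and let $(\sigma,z)$ be the corresponding minimizer from Lemma 3. Throughout, $p/k$ is large in terms of $(\epsilon,a)$.

*The sparse component.* A vector with law $Q$ can be written as $((\sigma_j-z_j)g_j)_j+(z_jg_j)_j$. By Markov's inequality, the first summand lies in $\mathcal E$ with probability at least $\epsilon/2$. The second has mean squared norm at most $(1-\epsilon)d$. Both are 1-Lipschitz functions of $g$. By (G1), the set
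$$A=\Big\{\zeta:\operatorname{dist}(\zeta,\mathcal E)\le\sqrt{(1-\epsilon)d}+C_\epsilon\Big\}$$
therefore has $Q(A)\ge3/4$, for a suitable constant $C_\epsilon$.

Apply Lemma 4 to $W'$ with $q=\lfloor p/(2k)\rfloor$. This is allowed because $H\le(1-\epsilon)h\le k\log q$. The function $W'\mapsto\operatorname{dist}(W'V,A)$ is 1-Lipschitz. By (G1), its mean is at most $(2k+4+24\sqrt h)^{1/2}$, which is $o(\sqrt d)$ as $p/k\to\infty$. Another application of (G1) shows that, with probability at least $1-e^{-ch}$, some $v'\in V$ satisfies

$$W'v'=\zeta_0+\zeta_1,\qquad\zeta_0\in\mathcal E,\qquad\|\zeta_1\|_2\le(1-\epsilon/4)\sqrt d.\tag{10}$$

*The diffuse component.* Condition on $W'$ and assume (10). Let $J=\lceil16(d+h)\rceil$, and let $U\subset\mathbb R^n$ be the span of $\zeta_1$ and the first $\min\{2J,n\}$ coordinate vectors. With $\eta=\epsilon/64$, set
$$K=\{v\in\mathbb R^{\lfloor p/2\rfloor}:\ \|v\|_1\le a\sqrt k,\ \|v\|_2\le\eta\}.$$

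To bound $w(K)$ from below, form $k_1=\lceil a^2k/\eta^2\rceil$ disjoint blocks of the largest possible equal size. Put weight $a\sqrt k/k_1$ on the largest coordinate of $g$ in each block. The resulting vector lies in $K$. The expected maximum of $L$ independent standard Gaussians is asymptotic to $\sqrt{2\log L}$, so $w(K)\ge(1-\epsilon/8)\sqrt d$.

By (G3) and (G1), with probability at least $1-e^{-h/2}$,
$$\min_{u\in U,\ \|u\|_2=1}\ \max_{v\in K}\ u^TW''v\ \ge\ w(K)-\eta\big(\sqrt{2J+1}+\sqrt h\big)\ \ge\ (1-\epsilon/4)\sqrt d.$$
The last step uses $h\le d/2$, which makes the expression in parentheses at most $8\sqrt d$.

Let $P_U$ denote the projection onto $U$. On this event, the convex set $P_UW''K$ contains the ball of radius $(1-\epsilon/4)\sqrt d$ in $U$. Let $v''$ be the vector of least Euclidean norm in $K$ with $P_UW''v''=-\zeta_1$.

This vector depends only on $W'$ and $P_UW''$. Conditionally on these matrices, $\zeta_2=P_{U^\perp}W''v''$ is centered Gaussian with covariance at most $\eta^2P_{U^\perp}$. In particular, it is supported on the coordinates $j>2J$. By (G1) and (9), with probability at least $1-e^{-J/2}$,
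$$\|B^{1/2}\zeta_2\|_2\le\eta\Big\{\Big(\sum_{j>2J}b_j\Big)^{1/2}+\sqrt{Jb_{2J}}\Big\}\le4\eta\sqrt F.$$

*Combining the components.* Let $v=(v',v''/\rho)$ and $S=\operatorname{supp}(v')$. Then $\|v\|_2\ge1$ and $\|v_{S^c}\|_1\le\alpha\sqrt k=\alpha\|v_S\|_1$. Since $X_1v=\zeta_0+\zeta_2$,
$$\mathrm{RE}(X_1^TBX_1)\le\big(\sqrt{1+\epsilon}+4\eta\big)^2F\le(1+2\epsilon)F.$$
Replacing $\epsilon$ by $\epsilon/2$ proves the proposition, and with it Theorem 1. ■

### 4.5 Decay for Every Covariance

We now prove Theorem 2. Rescale so that $\rho=1$, and condition on $B=B_t$. Define
$$K=\{v:\ \|v\|_1\le\sqrt k,\ \|v\|_2\le1,\ v^T\Sigma v\le1\}.$$

Let $k'=\lfloor k/2\rfloor\ge k/3$. There is a family of at least $(p/(4k'))^{k'/2}\ge e^{h/7}$ subsets of size $k'$ whose pairwise intersections have size less than $k'/2$ (Foucart and Rauhut, 2013, Lemma 10.12). On each such subset, averaging over signs produces a vector in $K$ with nonzero entries $\pm1/\sqrt k$.

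Let $J=\lfloor h/40\rfloor$, and let $Z$ consist of the first $\min\{2J,n\}$ rows of $X_1$. In the norm with unit ball $ZK$, a $1/6$-separated subset of $ZK$ has at most $13^{2J}<e^{h/7}$ points. Hence two of our vectors, say $v_1$ and $v_2$, satisfy $Z(v_1-v_2)=Zv_3$ for some $v_3\in K/6$.

Put $v=v_1-v_2-v_3$, so that $v\in3K$ and $Zv=0$. Choose $S$ of size $k$ containing the supports of $v_1$ and $v_2$. Since $\|v_1-v_2\|_1\ge\sqrt k/3$,
$$\|v_{S^c}\|_1\le\sqrt k/6\le\|v_S\|_1.$$
Thus $v\in\mathcal C(S;1)$ and $\|v\|_2\ge1/6$. Let $\tilde B$ be obtained from $B$ by setting its first $2J$ diagonal entries to zero. We have shown that
$$\mathrm{RE}(\Sigma_t)^{1/2}\le18\max_{v\in K}\|\tilde B^{1/2}W\Sigma^{1/2}v\|_2.$$

By (8), $w(\Sigma^{1/2}K)\le2\sqrt h$. By (G3) and (G1), with probability at least $1-e^{-h/2}$ the maximum is at most
$$\Big(\sum_{j>2J}b_j\Big)^{1/2}+3\sqrt{hb_{2J}}.$$
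Set $h_0=h/2000$. Then (9) gives $\mathrm{RE}(\Sigma_t)\le CF_{B_t}(h_0,h_0)$. By (6) with $\kappa=2$, this is at most $2CF_t(h_0/2,h_0/2)$ with probability at least $1-e^{-ch}$.

Finally, for any $d_1,h_1>0$, the inequality $\log(y/x)\le y/x-1$ in (2) gives
$$F_t(d_1,h_1)\le\sup_{s>0}\frac{m_t(s)-d_1}{s}\le(1-d_1/n)_+^t.$$
This completes the proof. ■

## 5. Conclusion

Under repeated Gaussian resampling, the restricted nullspace property is permanent once acquired, while the RE condition lasts for order $n/(k\log(p/k))$ rounds. The worst-case restricted eigenvalue follows the formula $F_t$ throughout, and its eventual decay rate is set by the sharp one-round sample size.

Three questions remain open here. For a particular covariance, such as a Toeplitz matrix, our results determine the decay rate only up to constants. The exact formula requires $k/p\to0$, so it does not cover proportional sparsity. Finally, Proposition 1 holds for every $B$, so extending Lemma 1 to non-Gaussian factors $G_t$ would extend the decay law to other multiplier bootstraps.

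## Appendix A. Second Moment Argument

We prove Lemma 4. The case $H=0$ is immediate, so assume that $H>0$. Let $c_j=\sigma_j^{-2}-1$. The density of $Q$ relative to the standard Gaussian law is
$$f(\zeta)=\prod_j\sigma_j^{-1}e^{-c_j\zeta_j^2/2}.$$
Under $Q$, the variable $\log f$ has mean $H$ and variance $\frac12\sum_j(1-\sigma_j^2)^2\le2H$. By Chebyshev's inequality, the set $A'=A\cap\{|\log f-H|\le3\sqrt H\}$ has $Q(A')\ge1/2$. Therefore

$$\mathbb P[g\in A']\ge\tfrac12e^{-H-3\sqrt H}.\tag{11}$$

Let $g,g'$ be jointly Gaussian standard vectors with cross-covariance $\omega I$, where $0\le\omega\le1$. Put $\theta=1/(1+\omega)$ and $\lambda=(1-\omega)/(1+\omega)$. Markov's inequality and a Gaussian integral give
$$\begin{aligned}\mathbb P[g,g'\in A']&\le e^{6\sqrt H-2\theta H}\,\mathbb E\big[f(g)^\theta f(g')^\theta\big]\\&=\exp\Big\{6\sqrt H-H-\frac12\sum_j\Big(\log(1+\lambda c_j)-\frac{\lambda c_j}{1+c_j}\Big)\Big\}.\end{aligned}$$
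For $c\ge0$ and $0\le\lambda\le1$, we have
$$\log(1+\lambda c)-\frac{\lambda c}{1+c}\ \ge\ \frac{2\lambda}{1+\lambda}\Big(\log(1+c)-\frac c{1+c}\Big).$$
Indeed, both sides vanish at $c=0$, and the derivative of their difference is
$$\frac{\lambda c(1-\lambda)(c+\lambda)}{(1+\lambda)(1+\lambda c)(1+c)^2}\ge0.$$
Now $2\lambda/(1+\lambda)=1-\omega$, and $\sum_j\{\log(1+c_j)-c_j/(1+c_j)\}=2H$. Hence

$$\mathbb P[g,g'\in A']\le e^{6\sqrt H-(2-\omega)H}.\tag{12}$$

Let $Y$ count the vectors $v\in V$ with $Wv\in A'$. If two vectors agree in $i$ blocks, their images have correlation $i/k$. By (12) and the assumption $e^{H/k}\le q$,
$$\mathbb EY^2\le q^k\sum_{i=0}^k\binom kiq^{k-i}e^{6\sqrt H-2H+iH/k}\le2^kq^{2k}e^{6\sqrt H-2H}.$$
Together with (11), this gives $\mathbb P[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2\ge2^{-k-2}e^{-12\sqrt H}$. ■

## Appendix B. Gaussian Inequalities

Below, $W\in\mathbb R^{n\times p}$, $g\in\mathbb R^n$, $g'\in\mathbb R^p$ and $\xi\in\mathbb R$ are independent and standard Gaussian.

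**(G1) Concentration** (Ledoux, 2001). If $\phi$ is 1-Lipschitz, then $\mathbb Ee^{\theta(\phi(g)-\mathbb E\phi(g))}\le e^{\theta^2/2}$ for all real $\theta$. Each one-sided deviation of size $s$ therefore has probability at most $e^{-s^2/2}$. In particular, $\mathbb P[\phi(g)\le0]\ge\delta$ implies $\mathbb E\phi(g)\le\sqrt{2\log(1/\delta)}$.

**(G2) Min-max comparison** (Gordon, 1985, 1988). Let $T$ be a compact subset of the unit sphere, and let $\lambda$ be continuous. Then $\min_{v\in T}\max_{\|u\|_2=1}\{u^TWv+\xi-\lambda(u)\}$ stochastically dominates $\min_{v\in T}\max_{\|u\|_2=1}\{\langle g,u\rangle-\langle g',v\rangle-\lambda(u)\}$.

**(G3) Chevet–Gordon inequalities** (Gordon, 1985). Let $K$ be a compact symmetric convex subset of the Euclidean ball of radius $\eta$. For any fixed matrix $A$,
$$\mathbb E\max_{v\in K}\|AWv\|_2\le\eta\|A\|_F+\|A\|_{\mathrm{op}}\,w(K),\qquad\mathbb E\min_{\|u\|_2=1}\max_{v\in K}u^TWv\ge w(K)-\eta\sqrt n.$$

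**(G4) Ehrhard's inequality** (Ehrhard, 1983). On convex sets, the function $K\mapsto\Phi^{-1}(\mathbb P[g\in K])$ is concave under Minkowski combinations.
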